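# The Exact Differential Privacy Budget for Stabilizing a Discrete-time Linear Feedback System

Claude

*Autonomous unpublished manuscript*

**Abstract**—The entropy-minimizing mechanism of Wang, Huang, Mitra and Dullerud protects the initial state of a linear feedback system with one finite budget for all time. No mechanism with such a guarantee can stabilize a plant of spectral radius greater than one. We determine how much privacy is compatible with stabilization. Consider a fully observed, stabilizable plant with spectral radius $e^r>1$, and let $H$ be the sum of $\ln|\lambda|$ over its unstable eigenvalues. Suppose that the outputs of a trusted sensor must be $\epsilon$-differentially private under an arbitrary change of any one measurement. We prove that the $\eta$-th moment of the state can be kept bounded under bounded disturbances if and only if
$$\epsilon>\eta r+\frac H2+\sqrt{\frac{H^2}4+\eta^2r^2}.$$
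For mean-square stability of a scalar plant with pole $a$, the threshold is $\frac{5+\sqrt{17}}2\ln|a|$. If there are no disturbances and only the initial state is protected, the infimal growth rate of the budget is the strictly smaller number $H+\eta r$.

## I. INTRODUCTION

Differential privacy limits how much the law of a released output may change when the private data change [1]. In its metric form, the logarithm of the probability of each event must be Lipschitz in the data [2]. Wang, Huang, Mitra and Dullerud [3] applied this form to the initial state of a linear feedback system. They bounded the entropy of the adversary's estimate from below, and met the bound by drawing Laplacian noise once and propagating it through the dynamics.

A controller that uses only the released outputs knows no more than the adversary. If the plant is unstable, the controller has to learn the unstable part of the initial state with ever greater precision. The guarantee of [3] must therefore be weakened for such plants, and we ask by how much.

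Much of the work on private filtering and control protects changes of bounded magnitude in a trajectory [4], [5], [6]. Additive noise then suffices, but the protection deteriorates as the change grows. Event-level privacy [7] instead covers an arbitrary change at any one time. We are not aware of an earlier characterization of the plants that can be stabilized under this requirement.

For other constraints the answer is known. Let $H$ be the sum of $\ln|\lambda|$ over the unstable eigenvalues. This is the threshold data rate for stabilization over a noiseless link [8]; see also [9]. It is also the threshold for directed information [10], which has been proposed as a measure of privacy [11]. Over a noisy channel, the relevant quantity is the anytime capacity of Sahai and Mitter [12], [13], and the answer depends on the moment to be bounded. These results do not settle our problem, since differential privacy fixes no channel and allows the noise to be correlated across time in any way.

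Let $r>0$ be the logarithm of the spectral radius. For a fully observed, stabilizable plant with bounded disturbances, we show that event-level $\epsilon$-differential privacy is compatible with a bounded $\eta$-th moment exactly when $\epsilon$ exceeds
$$\epsilon^*=\eta r+\frac H2+\sqrt{\frac{H^2}4+\eta^2r^2}.\tag{1}$$
This holds in every dimension and for every $\eta>0$. An entropy count alone gives the smaller bound $H+\eta r$. We show that this smaller bound is the right growth rate of the budget when, as in [3], there are no disturbances and only the initial state is protected.

The proofs adapt several known ideas. The lower bound joins a packing argument, as in [14], to a two-point test on a later time interval. This division of time resembles the straight-line bound of coding theory [15]. The matching mechanism is a zooming quantizer [16] driven by a variant of the exponential mechanism [17]. As in [18], it releases a precise answer when that answer is insensitive to changes in the data.

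Section II fixes notation. Section III constructs a mechanism for one-shot queries. Section IV describes the feedback system and treats the initial state. Section V proves that (1) is the threshold, and Section VI concludes.

## II. PRELIMINARIES

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm, $|v|=\max_i|v_i|$, and $a_+=\max(a,0)$. The *cube of radius $\tau$ about $u$* is $\{v:|v-u|\le\tau\}$. The letter $C$ denotes a constant whose value may change from line to line.

### B. Differential Privacy

Let $\rho$ be a metric on a set of inputs. We allow $\rho$ to take the value $\infty$.

**Definition 1:** A mechanism with output laws $\mathbb P_y$ is *$\epsilon$-differentially private for $\rho$* if
$$\mathbb P_y[O]\le e^{\epsilon\rho(y,y')}\,\mathbb P_{y'}[O]$$
for every event $O$ and all inputs $y,y'$ with $\rho(y,y')<\infty$.

### C. Entropy and Growth Rate

For $A\in\mathbb R^{n\times n}$ with eigenvalues $\lambda_1,\dots,\lambda_n$, set
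$$H=\sum_i(\ln|\lambda_i|)_+,\qquad r=\max_i\ln|\lambda_i|.$$
We assume $r>0$ throughout, and fix a moment order $\eta>0$.

**Lemma 2:** Let $u,u'$ be independent and uniform on the unit ball. There are $c_1,C_1>0$, depending only on $n$, such that for all integers $t\ge0$, all $L\ge1$ and all $y\in\mathbb R^n$,
$$\mathbb P\big[\|A^tu-y\|\le L\big]\le C_1L^ne^{-Ht},\tag{2}$$
$$\mathbb P\big[\|A^t(u-u')\|\ge2c_1e^{rt}\big]\ge\tfrac12.\tag{3}$$

**Proof:** Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $A^t$. Weyl's inequality [19] states that $\sigma_1\cdots\sigma_k$ is at least the product of the $k$ largest eigenvalue moduli of $A^t$. Hence $\sigma_1\ge e^{rt}$ and $\prod_i\max(1,\sigma_i)\ge e^{Ht}$.

In the basis of right singular vectors, the event in (2) confines $u$ to a box with sides $2L/\max(1,\sigma_i)$. This proves (2).

If $f$ is the first right singular vector, then $\|A^t(u-u')\|\ge\sigma_1|f\cdot(u-u')|$. Take $2c_1$ to be the median of $|f\cdot(u-u')|$, which does not depend on $f$. ∎

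For the constructions we use coordinates in which $A$ is in real Jordan form. Given $\iota>0$, put
$$R_i=(\ln|\lambda_i|)_++\iota,\qquad h=\sum_iR_i=H+n\iota,\qquad\alpha=\eta(r+\iota),\tag{4}$$
where $\lambda_i$ is an eigenvalue of the block containing coordinate $i$. The number $e^{R_i}$ is constant on each block and exceeds the spectral radius of that block. Therefore, for every real $d$,
$$|v_i|\le e^{R_id}\ \text{ for all } i\quad\Longrightarrow\quad|(A^tv)_i|\le Ce^{R_i(d+t)}\ \text{ for all } i.\tag{5}$$
For all sufficiently large $t$, one may take $C=1$.

## III. A GRADED MECHANISM FOR ONE-SHOT QUERIES

In this section the input is a list $y=(y_1,\dots,y_m)$ of points of $\mathbb R^n$, with the metric
$$\rho_\tau(y,y')=\sum_{j=1}^m\min\big(1,|y_j-y_j'|/\tau\big).$$
We want to locate the points when they nearly agree. The usual exponential mechanism loses a factor of two in privacy through its normalizing constant, which would spoil the threshold. Using two slopes avoids this loss.

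**Lemma 3:** Let $0<\delta\le\kappa$ and $J>0$, and put
$$\psi(s)=\delta s+(\kappa-\delta)(s-J)_+.$$
For each $o$ in a finite set, let $G_o(y)$ be $1$-Lipschitz for $\rho_\tau$. Select $o$ with probability proportional to $e^{-\psi(G_o(y))}$. If
$$\mathbb P_y[G_o(y)>J]\le\delta e^{-\kappa}\quad\text{for every }y,\tag{6}$$
then this mechanism is $(\kappa+2\delta)$-differentially private for $\rho_\tau$.

**Proof:** Since $\rho_\tau$ is a sum over entries, it suffices to consider $y,y'$ that differ in one entry. Let $\Delta=\rho_\tau(y,y')\le1$. Let $Z(y)$ be the sum of the weights, and let $p$ be the probability in (6).

On passing from $y$ to $y'$, each weight changes by a factor of at most $e^{\kappa\Delta}$ in either direction. If $G_o(y)\le J$, the weight increases by a factor of at most $e^{\delta\Delta}$. Using $e^{\kappa\Delta}-1\le\Delta e^\kappa$, we obtain
$$\frac{Z(y')}{Z(y)}\le(1-p)e^{\delta\Delta}+pe^{\kappa\Delta}\le e^{\delta\Delta}+p(e^{\kappa\Delta}-1)\le e^{\delta\Delta}+\delta\Delta\le e^{2\delta\Delta}.$$
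Thus $\mathbb P_y[o]\le e^{(\kappa+2\delta)\Delta}\,\mathbb P_{y'}[o]$. ∎

The mechanism will report a set together with a grade. Higher grades offer more sets to choose from and call for a larger majority of the data.

**Definition 4:** A *graded cover* with growth $g$ and overlap $M\ge1$ consists of finite indexed families $\mathcal S_0,\dots,\mathcal S_m$ of nonempty sets, with $\mathcal S_0=\{\mathbb R^n\}$, such that for every $k$:

1. $\mathcal S_k$ covers $\mathbb R^n$;
2. $\mathcal S_k$ has at most $Me^{gk}$ members;
3. every cube of radius $3\tau$ meets at most $M$ members of $\mathcal S_k$.

A set is *near* $u$ if it meets the cube of radius $3\tau$ about $u$.

**Theorem 5:** Fix $0<\delta\le\kappa$, $0<\gamma\le\frac12$, $0\le g\le(1-\gamma)\kappa$, and a polynomial $M(\cdot)$. The following holds for all sufficiently large $m$.

For every $\tau>0$ and every graded cover with growth $g$ and overlap $M(m)$, there is a $(\kappa+2\delta)$-differentially private mechanism for $\rho_\tau$ that outputs a pair $(k,S)$ with $S\in\mathcal S_k$. Whenever a point $u$ satisfies $|y_j-u|\le\tau$ for all $j$,
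$$\mathbb P_y[(k,S)]\le e^{\kappa(\gamma m+1)}\times\begin{cases}e^{-\kappa(m-k)/2}&\text{if $S$ is near $u$,}\\ e^{-\kappa(m+k)/2}&\text{otherwise.}\end{cases}\tag{7}$$

**Proof:** Define
$$\chi(v)=\min\big(1,(2-|v|/\tau)_+\big),\qquad\nu(S)=\sup_{v\in S}\sum_j\chi(v-y_j),\qquad\nu^*=\nu(\mathbb R^n).$$
With $q_k=(m+k)/2$, set
$$G_{0,\mathbb R^n}=(\nu^*-q_0)_+,\qquad G_{k,S}=\max\big(q_k-\nu(S),\ \nu^*-q_k\big)\quad(k\ge1).$$
These functions of $y$ are nonnegative and $1$-Lipschitz for $\rho_\tau$. We use the mechanism of Lemma 3 with $J=\gamma m$.

*Normalization.* Some output has $G\le1$. If $\nu^*\le m/2+1$, the output of grade zero does. Otherwise take $k=\lfloor2\nu^*-m\rfloor$, and a member of $\mathcal S_k$ containing a point at which $\nu^*$ is attained. It follows that $Z(y)\ge e^{-\kappa}$.

*Privacy.* We bound the total weight of the outputs with $G>J$.

If $\nu(S)>0$, then $S$ is near some $y_j$. There are at most $m^2M+1$ such outputs, including that of grade zero. Each one with $G>J$ has weight at most $e^{-\delta J}$.

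If $\nu(S)=0$, then $G_{k,S}\ge q_k\ge J$, so the weight is at most $e^{-\delta J-\kappa(q_k-J)}$. The inequality $gk\le\kappa(q_k-J)$ holds at $k=0$ and at $k=m$, and hence for all $k$ between. These outputs therefore have total weight at most $mMe^{-\delta J}$.

Consequently
$$\mathbb P_y[G>J]\le e^\kappa(m^2M+mM+1)e^{-\delta\gamma m}.$$
This gives (6) for all large $m$, uniformly in $y$, $\tau$ and the cover.

*Accuracy.* Suppose that $|y_j-u|\le\tau$ for all $j$. Then $\nu^*=m$, so $G_{k,S}\ge(m-k)/2$ for every output. If $S$ is not near $u$, then $\nu(S)=0$ and $G_{k,S}\ge(m+k)/2$. Now (7) follows from $\psi(G)\ge\kappa(G-J)$ and $Z(y)\ge e^{-\kappa}$. ∎

## IV. PRIVACY AND STABILITY OF THE FEEDBACK SYSTEM

The plant is
$$x(t+1)=Ax(t)+Bv(t)+w(t),\tag{8}$$
where $(A,B)$ is stabilizable and $w$ is a disturbance or private input. A trusted sensor observes $x(t)$ and publishes an output $z(t)$. The control $v(t)$ is a function of $z(0),\dots,z(t)$. Any randomness used by the controller can be included in the outputs.

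As in [3], we separate the known effect of the feedback. Write $x(t)=\xi(t)-\hat\xi(t)$, where
$$\xi(0)=x(0),\qquad\xi(t+1)=A\xi(t)+w(t),\qquad\hat\xi(t)=-\sum_{i<t}A^{t-1-i}Bv(i).$$
The vector $\hat\xi(t)$ is determined by the outputs before time $t$. Given those outputs, observing $x(t)$ is the same as observing $\xi(t)$, and a change in one is the same change in the other. We therefore take $\xi$ as the sequence of measurements.

A *mechanism* assigns to every sequence $\xi$ in $\mathbb R^n$ a law $\mathbb P_\xi$ for the output sequence, measurably in $\xi$. It must be causal: the law of $z(0),\dots,z(t)$ depends only on $\xi(0),\dots,\xi(t)$. Its output space and its memory are unrestricted.

**Definition 6:** An input is *admissible* if $\|x(0)\|\le1$ and $\|w(t)\|\le1$ for all $t$. A mechanism and a controller are *$\eta$-stabilizing* if $\mathbb E\|x(t)\|^\eta$ is bounded uniformly over all times and all admissible inputs.

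**Lemma 7:** Suppose that an estimate $\tilde\xi(t)$, computed from the outputs before time $t$, keeps $\mathbb E\|\xi(t)-\tilde\xi(t)\|^\eta$ uniformly bounded on a class of admissible inputs. Then some controller keeps $\mathbb E\|x(t)\|^\eta$ uniformly bounded on that class.

**Proof:** Choose $K$ such that $A+BK$ has spectral radius below one, and set $v=K(\tilde\xi-\hat\xi)$. Then
$$x(t+1)=(A+BK)x(t)-BK\big(\xi(t)-\tilde\xi(t)\big)+w(t).$$
The powers of $A+BK$ decay geometrically. Sum the recursion, using Minkowski's inequality if $\eta\ge1$ and subadditivity of $s\mapsto s^\eta$ if $\eta<1$. ∎

We first keep the setting of [3], in which $w=0$ and the private datum is $x(0)$. Say that a mechanism *spends privacy at rate $\epsilon$* if, for some constant $C$,
$$\mathbb P_u[O]\le Ce^{\epsilon t}\,\mathbb P_{u'}[O]$$
for all $t$, all initial states $u,u'$ in the unit ball, and all events $O$ determined by the outputs before time $t$. A guarantee independent of the horizon, as in [3], has rate zero.

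**Theorem 8:** Let $w=0$. An $\eta$-stabilizing mechanism and controller that spend privacy at rate $\epsilon$ exist if $\epsilon>H+\eta r$, and only if $\epsilon\ge H+\eta r$.

**Proof:** **Necessity.** By Markov's inequality, there is $L\ge1$ such that $\mathbb P_u[\|x(t)\|\le L]\ge\frac12$ for all $t$ and all $u$ in the unit ball. Draw $u,u'$ as in Lemma 2, and put
$$E=\{\|\hat\xi(t)-A^tu'\|\le L\},\qquad F=\{\|\hat\xi(t)-A^tu\|\ge c_1e^{rt}\}.$$
For large $t$, the separation in (3) implies $E\subseteq F$. Averaging over $u,u'$ gives
$$\tfrac14\le\mathbb E\,\mathbb P_{u'}[E\cap F]\le Ce^{\epsilon t}\,\mathbb E\,\mathbb P_u[E\cap F]\le Ce^{(\epsilon-H)t}\,\mathbb E\,\mathbb P_u[F]\le Ce^{(\epsilon-H-\eta r)t}.$$
The third inequality uses (2), since $u'$ is independent of $u$ and of the outputs generated from $u$. The fourth is Markov's inequality. Now let $t\to\infty$.

**Sufficiency.** We correlate the releases across time, as in gradual release [20]. In the coordinates of (4), take a cube containing the unit ball. Partition it at time $t$ by cutting side $i$ into $2^{\lceil R_it/\ln2\rceil}$ equal parts. These partitions are nested, and the one at time $t$ has $N_t\le2^ne^{ht}$ cells.

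Fix $\pi\in(0,1)$, and define a law $Q$ on sequences of cells as follows. The cell $z(0)$ is the whole cube. With probability $\pi$, the cell $z(t)$ is uniform among all $N_t$ cells. Otherwise it is uniform among the cells contained in $z(t-1)$.

The mechanism draws a secret time $T\ge1$ with $\mathbb P[T>t]=e^{-\alpha t}$. It follows $Q$ before time $T$, and reports the cell containing $x(0)$ from time $T$ onward. For every string $\mathbf z=(z(0),\dots,z(t))$,
$$e^{-\alpha t}Q[\mathbf z]\le\mathbb P_u[\mathbf z]\le\frac{N_t}{\pi(1-\pi)^t}\,Q[\mathbf z].$$
The left inequality comes from the event $T>t$. For the right one, condition on $T$. If $T>t$, the string has law $Q$. If $T=s\le t$, its first $s$ entries have law $Q$, and the truthful continuation has conditional $Q$-probability at least $(\pi/N_s)(1-\pi)^{t-s}(N_s/N_t)$.

The mechanism therefore spends privacy at rate $h+\alpha-\ln(1-\pi)$. This is below $\epsilon$ when $\iota$ and $\pi$ are small.

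Estimate $\xi(t+1)$ by applying $A^{t+1}$ to the center of $z(t)$. By (5), the error is at most $C$ if $T\le t$, and at most $Ce^{(r+\iota)t}$ otherwise. Its $\eta$-th moment is bounded, so Lemma 7 applies. ∎

We now allow disturbances and protect the measurements at all times. Let $\varphi:[0,\infty)\to[0,\infty)$ be concave, nondecreasing and not identically zero, with $\varphi(0)=0$. Set
$$\rho^\varphi(\xi,\xi')=\sum_{t\ge0}\varphi\big(\|\xi(t)-\xi'(t)\|\big),\qquad\varphi_\infty=\sup\varphi\in(0,\infty].\tag{9}$$
The choice $\varphi(s)=\mathbf 1_{\{s>0\}}$ gives event-level privacy. The choice $\varphi(s)=s$ gives a norm metric on trajectories.

Privacy for $\rho^\varphi$ is required on all sequences, so it does not depend on the bound on $w$. Stability is required only for admissible inputs. As with any event-level guarantee, privacy limits the influence of each measurement, but does not conceal what the other measurements imply about it.

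## V. THRESHOLD ANALYSIS

### A. The Lower Bound

For $0<\bar\epsilon<\infty$, define
$$\Lambda(\bar\epsilon)=\frac{\bar\epsilon\,(\bar\epsilon-H)_+}{\bar\epsilon+(\bar\epsilon-H)_+}.$$
We show that privacy forces a power-law tail on the state.

**Theorem 9:** Let a mechanism be $\epsilon$-differentially private for $\rho^\varphi$, with $\bar\epsilon=\epsilon\varphi_\infty\in(0,\infty)$. Suppose that, for some controller and some $L\ge1$, we have $\mathbb P[\|x(t)\|\le L]\ge\frac12$ for all times and all admissible inputs. If $x(0),w(0),w(1),\dots$ are independent and uniform on the unit ball, then for some $c_2>0$,
$$\mathbb P\big[\|x(t)\|\ge c_1e^{rd}\big]\ge c_2e^{-\Lambda(\bar\epsilon)d}\qquad\text{for all integers }0\le d\le t.\tag{10}$$

**Proof:** Let $p$ denote the left side of (10). Put $s=t-d$, and write $d=m+m'$ with nonnegative integers $m,m'$ to be chosen below.

Let $u=w(s-1)$, or $u=x(0)$ if $s=0$. Replace $u$ by an independent copy $u'$ to obtain a second trajectory $\xi'$. It has the same law as $\xi$, agrees with $\xi$ before time $s$, and satisfies
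$$\xi'(j)-\xi(j)=A^{j-s}(u'-u)\qquad(j\ge s).$$
Form the spliced sequence
$$\zeta(j)=\begin{cases}\xi'(j),&j<s+m,\\ \xi(j),&j\ge s+m.\end{cases}$$
Before time $t$, it differs from $\xi$ in at most $m$ places, and from $\xi'$ in at most $m'$ places. Consider the output events
$$E=\{\|\hat\xi(s+m)-\xi'(s+m)\|\le L\},$$
$$F=\{\|\hat\xi(t)-\xi(t)\|\ge c_1e^{rd}\},\qquad F'=\{\|\hat\xi(t)-\xi'(t)\|\ge c_1e^{rd}\}.$$

By causality, $\mathbb P_\zeta[E]=\mathbb P_{\xi'}[E]\ge\frac12$. Suppose that $\|A^d(u'-u)\|\ge2c_1e^{rd}$. Then one of $F,F'$ must occur. Privacy and causality give
$$\tfrac12\le\mathbb P_\zeta[E\cap F]+\mathbb P_\zeta[F']\le e^{\bar\epsilon m}\,\mathbb P_\xi[E\cap F]+e^{\bar\epsilon m'}\,\mathbb P_{\xi'}[F'].$$
By (3), the assumed separation has probability at least $\frac12$.

We now average over the inputs. When the outputs are generated from $\xi$, the vector $u'$ is independent of both $\xi$ and the outputs. Hence (2) gives
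$$\mathbb E\,\mathbb P_\xi[E\cap F]\le C_1L^ne^{-Hm}p.$$
Also $\mathbb E\,\mathbb P_{\xi'}[F']=p$. Therefore
$$\tfrac14\le\big(C_1L^ne^{(\bar\epsilon-H)m}+e^{\bar\epsilon m'}\big)\,p.\tag{11}$$
Choose
$$m=\left\lfloor\frac{d\,\bar\epsilon}{\bar\epsilon+(\bar\epsilon-H)_+}\right\rfloor.$$
Then $(\bar\epsilon-H)m\le\Lambda(\bar\epsilon)d$ and $\bar\epsilon m'\le\Lambda(\bar\epsilon)d+\bar\epsilon$, and (10) follows. ∎

The two terms of (11) describe two ways to fail. The controller may follow one of about $e^{Hm}$ false trajectories, or it may abandon the true one. The following mechanism balances these risks.

### B. The Mechanism

Fix $\epsilon'>\epsilon^*$ and $c>0$. We construct an $\eta$-stabilizing mechanism that is $\epsilon'$-differentially private for the metric
$$\sum_t\min\big(1,\|\xi(t)-\xi'(t)\|/c\big).\tag{12}$$

*Parameters.* With $h$ and $\alpha$ as in (4), set
$$\omega=\frac h2+\sqrt{\frac{h^2}4+\alpha^2},\qquad\beta=\frac\alpha\omega\in(0,1).$$
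Then
$$\alpha=\beta\omega,\qquad h+\alpha\beta=\omega.\tag{13}$$
As $\iota\to0$, we have $\alpha+\omega\to\epsilon^*$. We can therefore choose $\iota>0$, $\theta>1$ and $0<\delta\le\kappa$ such that
$$\alpha+\theta\omega<\kappa,\qquad\kappa+2\delta\le\epsilon'.$$
Since $\kappa>2\alpha$, the number
$$\sigma=\min\Big(\frac\kappa2-\alpha,\ (\theta-1)\alpha,\ \kappa-\alpha-\theta\omega\Big)\tag{14}$$
is positive. Put $\gamma=\sigma/(2\kappa)$ and $g=\theta h$. Then $\gamma\le\frac12$ and $g\le\theta\omega\le(1-\gamma)\kappa$, as Theorem 5 requires.

Next choose a large block length $m$. We require that (5) hold with $C=1$ at $t=m$, and that Theorem 5 apply with
$$M=2^n(\theta m/\beta+2).$$
One further lower bound on $m$ arises in Lemma 12. None of these requirements depends on $\tau$.

From now on, $|\cdot|$ and cubes refer to the Jordan coordinates. Having fixed $m$, choose $\tau$ so large that, for $1\le j\le m$, all vectors $v$, all times $t$ and all admissible inputs,
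$$|A^jv|\le\frac\tau c\|v\|,\qquad|\xi(t+j)-A^j\xi(t)|\le\tau.\tag{15}$$

*Levels.* For real $d\ge0$, define
$$\mathcal B_d=\{v:|v_i|\le7\tau e^{R_id}\text{ for all }i\},\qquad\ell(v)=\min\{d\ge0:v\in\mathcal B_d\}.$$
Let $c_0=\ln2/\min_iR_i$. Then
$$\ell(v+v')\le\max\big(\ell(v),\ell(v')\big)+c_0,\qquad\ell(A^mv)\le\ell(v)+m,\tag{16}$$
and $\ell(v)=0$ whenever $|v|\le7\tau$.

*The cover.* The mechanism keeps a public pair $(p,D)$, consisting of a center $p\in\mathbb R^n$ and a level $D\ge\theta m$. Initially $(p,D)=(0,\theta m)$. Define shells
$$\Sigma_0=p+\mathcal B_D,\qquad\Sigma_s=\{v:D+s-1<\ell(v-p)\le D+s\}\quad(s=1,2,\dots).$$
For $1\le k\le m$, let $s_k=\lfloor\theta k/\beta\rfloor$. The family $\mathcal S_k$ has the following members, each labelled with a move $(p',D')$.

- **Inner members.** For each $0\le s\le s_k$, put $a=\theta k-\beta s\ge0$. Cut side $i$ of the box $p+\mathcal B_{D+s}$ into $\lceil e^{R_ia}\rceil$ equal parts. Each nonempty intersection of a resulting cell with $\Sigma_s$ is a member. Its move takes $p'$ to be the center of the cell, and $D'=D+s-a$.
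- **The outer member.** This is $\{v:\ell(v-p)>D+s_k\}$. Its move is $(p',D')=(p,D+s_k)$.

The move of grade zero leaves $(p,D)$ unchanged.

Each family covers $\mathbb R^n$, and shell $s$ contributes at most $2^ne^{ha}\le2^ne^{gk}$ members. For an inner member we have $D'\ge0$, the cell lies in $p'+\mathcal B_{D'}$, and every side of the cell has length at least $7\tau$. A cube of radius $3\tau$ therefore meets at most $2^n$ cells for each $s$. Thus we have a graded cover with growth $g$ and overlap $M$.

*One block.* Block $b=0,1,\dots$ consists of the times $bm,\dots,(b+1)m-1$. At its last time, the sensor forms the predictions
$$y_j=A^j\xi\big((b+1)m-j\big),\qquad j=1,\dots,m,$$
of $\xi((b+1)m)$. It applies Theorem 5 to these points and publishes the selected member. All other outputs in the block are blank. If the selected move is $(p',D')$, the public pair for the next block is
$$\big(A^mp',\ \max(D'+m,\theta m)\big).\tag{17}$$

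**Lemma 10:** This mechanism is $\epsilon'$-differentially private for (12).

**Proof:** Given the previous outputs, the cover is fixed, and the next release depends only on the measurements in the current block. By the first inequality in (15), the $\rho_\tau$-distance between two lists of predictions is at most that block's contribution to (12).

Multiplying the conditional probability ratios from Theorem 5 proves the privacy inequality for every finite output string. The monotone class theorem extends it to all events of the infinite output sequence. ∎

To prove stability, we measure how far the public pair is from locating a point $u$. With $d=\ell(u-p)$, set
$$V(u;p,D)=(1+\beta)\max(d,D)-\beta D=\max\big(D,\ (1+\beta)d-\beta D\big).$$
Note that $V\ge d$.

**Lemma 11:** Fix $u\in\mathbb R^n$. Write $V=V(u;p,D)$, and let $V_S=V(u;p',D')$ be the value after the move of $S$. For $0\le k\le m$,
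$$\sum_{S\in\mathcal S_k\text{ near }u}e^{\alpha(V_S-V)}\le CMe^{-\alpha\theta k},\qquad\sum_{S\in\mathcal S_k}e^{\alpha(V_S-V)}\le CMe^{\omega\theta k},\tag{18}$$
where $C$ depends only on $\alpha$ and $c_0$.

**Proof:** The case $k=0$ is immediate, so let $k\ge1$.

Suppose that $S$ is an inner member near $u$, lying in shell $s$. By (16), $\ell(u-p')\le D'+c_0$. Hence
$$V_S\le D'+2c_0=D+(1+\beta)s-\theta k+2c_0.$$
If $s\ge1$, nearness also gives $D+s-1<d+c_0$. Thus $s\le(d-D)_++c_0+1$ in all cases. Since $V=D+(1+\beta)(d-D)_+$, we obtain
$$V_S\le V-\theta k+4c_0+2.$$

If the outer member is near $u$, then $D+s_k<d+c_0$. Using $\beta s_k\ge\theta k-1$, we obtain
$$V_S\le(1+\beta)(d+c_0)-\beta(D+s_k)\le V-\theta k+2c_0+1.$$
At most $M$ members are near $u$, so the first bound follows.

Now let $S$ be any inner member in shell $s$. By (16), and because $D'\le D+s$,
$$\max\big(\ell(u-p'),D'\big)\le\max(d,D)+s+c_0.$$
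Therefore $V_S\le V+s+\beta a+2c_0$. By (13), this shell contributes at most
$$C\,2^ne^{ha+\alpha(s+\beta a)}=C\,2^ne^{\omega(a+\beta s)}=C\,2^ne^{\omega\theta k}$$
to the second sum. The outer member has $V_S\le V+s_k$, and contributes at most $e^{\alpha s_k}\le e^{\omega\theta k}$. Summing these contributions proves the second bound. ∎

**Lemma 12:** For sufficiently large $m$, the mechanism is $\eta$-stabilizing with a suitable controller.

**Proof:** Fix an admissible input. Let $(p_b,D_b)$ be the public pair used in block $b$, and put
$$u_b=\xi((b+1)m),\qquad V_b=V(u_b;p_b,D_b).$$
Write $\mathbb E_b$ for expectation given the outputs of earlier blocks.

By (15), every prediction in block $b$ satisfies $|y_j-u_b|\le\tau$. Combining (7) and (18) with $u=u_b$ gives
$$\mathbb E_b\,e^{\alpha(V_S+m-V_b)}\le CMe^{\kappa\gamma m}\sum_{k=0}^m\Big(e^{\alpha m-\alpha\theta k-\kappa(m-k)/2}+e^{\alpha m+\omega\theta k-\kappa(m+k)/2}\Big).$$
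Both exponents are affine in $k$. At $k=0$, both equal $-(\kappa/2-\alpha)m$. At $k=m$, they equal $-(\theta-1)\alpha m$ and $-(\kappa-\alpha-\theta\omega)m$. By (14), all are at most $-\sigma m$. Since $\kappa\gamma=\sigma/2$,
$$\mathbb E_b\,e^{\alpha(V_S+m-V_b)}\le CM(m+1)e^{-\sigma m/2},\tag{19}$$
where $C$ does not depend on $m$ or $\tau$. Take $m$ so large that the right side is at most $\frac12e^{-2\alpha c_0}$.

By (15) and (16),
$$\ell(u_{b+1}-A^mp')\le\ell(u_b-p')+m+c_0.$$
Together with (17), this gives $V_{b+1}\le\max(\theta m,\ V_S+m+2c_0)$. Consequently
$$\mathbb E\,e^{\alpha V_{b+1}}\le\tfrac12\,\mathbb E\,e^{\alpha V_b}+e^{\alpha\theta m}.$$
The value $V_0$ is bounded over admissible inputs, so $\mathbb E\,e^{\alpha V_b}$ is uniformly bounded.

With $m$ and $\tau$ now fixed,
$$\|u_b-p_b\|^\eta\le Ce^{\alpha\ell(u_b-p_b)}\le Ce^{\alpha V_b}.$$
Set $\tilde\xi(t)=0$ for $t<m$, and
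$$\tilde\xi(t)=A^{t-(b+1)m}p_b\qquad\text{for }(b+1)m\le t<(b+2)m.$$
By (15), the error of this estimate has a uniformly bounded $\eta$-th moment. Lemma 7 completes the proof. ∎

### C. The Threshold

**Theorem 13:** Let $(A,B)$ be stabilizable with $r>0$. Let $\eta,\epsilon>0$, and let $\varphi$ be as in (9). There exist an $\eta$-stabilizing mechanism and controller for (8), with the mechanism $\epsilon$-differentially private for $\rho^\varphi$, if and only if
$$\epsilon\,\varphi_\infty>\epsilon^*=\eta r+\frac H2+\sqrt{\frac{H^2}4+\eta^2r^2}.$$

**Proof:** **Necessity.** We may assume that $\bar\epsilon=\epsilon\varphi_\infty$ is finite. By Markov's inequality, an $\eta$-stabilizing pair satisfies the hypothesis of Theorem 9. For the random inputs of that theorem,
$$\mathbb E\|x(t)\|^\eta\ge\sum_{d=1}^tc_1^\eta\big(e^{\eta rd}-e^{\eta r(d-1)}\big)\,\mathbb P\big[\|x(t)\|\ge c_1e^{rd}\big]\ge c_3\sum_{d=1}^te^{(\eta r-\Lambda(\bar\epsilon))d},$$
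with $c_3>0$. The left side is bounded in $t$, so $\Lambda(\bar\epsilon)>\eta r$.

The function $\Lambda$ vanishes on $(0,H]$ and is strictly increasing beyond $H$. Moreover, $\epsilon^*>H$ solves
$$\epsilon^*(\epsilon^*-H)=\eta r\,(2\epsilon^*-H),$$
so $\Lambda(\epsilon^*)=\eta r$. Hence $\bar\epsilon>\epsilon^*$.

**Sufficiency.** Choose $c>0$ such that $\epsilon'=\epsilon\varphi(c)>\epsilon^*$. Since $\varphi$ is concave and nondecreasing,
$$\epsilon\varphi(s)\ge\epsilon'\min(1,s/c)\qquad(s\ge0).$$
Thus $\epsilon'$-differential privacy for (12) implies $\epsilon$-differential privacy for $\rho^\varphi$. Apply Lemmas 10 and 12. ∎

**Remark 14:** For mean-square stability of a scalar plant with pole $|a|>1$, the thresholds compare as follows.

| Constraint | Threshold |
|---|---|
| Data rate, in nats per step [8] | $\ln\lvert a\rvert$ |
| Privacy rate for the initial state, with $w=0$ (Theorem 8) | $3\ln\lvert a\rvert$ |
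| Event-level privacy (Theorem 13) | $\frac{5+\sqrt{17}}2\ln\lvert a\rvert\approx4.56\ln\lvert a\rvert$ |

When $\varphi$ is unbounded, every $\epsilon>0$ suffices. The obstruction appears as soon as the privacy loss from one measurement is capped, and it depends on $\varphi$ only through that cap.

**Remark 15:** Suppose that an arbitrary change within any window of $W$ consecutive measurements must have privacy loss at most $\epsilon$. Then the exact condition is $\epsilon>W\epsilon^*$. For sufficiency, use event-level privacy with parameter $\epsilon/W$. For necessity, note that both comparisons in the proof of Theorem 9 change consecutive measurements. A change of $j$ consecutive measurements costs at most $\epsilon\lceil j/W\rceil\le\epsilon j/W+\epsilon$, so the proof applies with $\bar\epsilon=\epsilon/W$ and a smaller $c_2$.

## VI. CONCLUSION

We determined how far the privacy guarantee of [3] must be relaxed to stabilize a fully observed, stabilizable plant of spectral radius greater than one. Without disturbances, the infimal growth rate of the budget for the initial state is $H+\eta r$. With bounded disturbances and pure event-level privacy, the $\eta$-th moment can be kept bounded exactly when
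$$\epsilon>H\qquad\text{and}\qquad\frac1\epsilon+\frac1{\epsilon-H}<\frac1{\eta r}.$$
The lower bound covers every causal mechanism. The matching mechanism is explicit, but its number of possible outputs is exponential in the block length, and we have not optimized the resulting moment bound. Partial observation and approximate differential privacy are not treated here.

## REFERENCES

[1] C. Dwork, F. McSherry, K. Nissim and A. Smith, "Calibrating noise to sensitivity in private data analysis," *TCC*, 2006.

[2] K. Chatzikokolakis, M. Andrés, N. Bordenabe and C. Palamidessi, "Broadening the scope of differential privacy using metrics," *PETS*, 2013.

[3] Y. Wang, Z. Huang, S. Mitra and G. E. Dullerud, "Entropy-minimizing mechanism for differential privacy of discrete-time linear feedback systems," *IEEE CDC*, 2014.

[4] J. Le Ny and G. J. Pappas, "Differentially private filtering," arXiv:1207.4305.

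[5] K. Yazdani, A. Jones, K. Leahy and M. Hale, "Differentially private LQ control," arXiv:1807.05082.

[6] Y. Kawano and M. Cao, "Design of privacy-preserving dynamic controllers," arXiv:1901.07384.

[7] C. Dwork, M. Naor, T. Pitassi and G. N. Rothblum, "Differential privacy under continual observation," *STOC*, 2010.

[8] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, 2004.

[9] V. Kostina, Y. Peres, G. Ranade and M. Sellke, "Exact minimum number of bits to stabilize a linear system," arXiv:1807.07686.

[10] T. Tanaka, P. Mohajerin Esfahani and S. K. Mitter, "LQG control with minimum directed information: Semidefinite programming approach," arXiv:1510.04214.

[11] T. Tanaka, M. Skoglund, H. Sandberg and K. H. Johansson, "Directed information as privacy measure in cloud-based control," arXiv:1705.02802.

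[12] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[13] A. Sahai, "Why block length and delay behave differently if feedback is present," arXiv:cs/0610138.

[14] M. Hardt and K. Talwar, "On the geometry of differential privacy," *STOC*, 2010.

[15] C. E. Shannon, R. G. Gallager and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels, I," *Information and Control*, vol. 10, 1967.

[16] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[17] F. McSherry and K. Talwar, "Mechanism design via differential privacy," *FOCS*, 2007.

[18] C. Dwork and J. Lei, "Differential privacy and robust statistics," *STOC*, 2009.

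[19] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*, Section 3.3, Cambridge University Press, 1991.

[20] F. Koufogiannis, S. Han and G. J. Pappas, "Gradual release of sensitive data under differential privacy," arXiv:1504.00429.
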